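# How much can insider information hurt an ambiguity-averse insurer with logarithmic utility?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the robust investment and risk control game of Yu, Cheng and Song for an insurer with logarithmic utility, an entropy penalty and no price impact. The stock is continuous, the liabilities are a nondegenerate diffusion plus bounded compound Poisson claims, and information flows satisfy an integrability condition. The priors of this game are built from the insurer's own filtration, so more information may lower her value. For every such filtration we determine the infimum of the value over all larger ones, allowing auxiliary randomization. It is the value she would have if she doubted her future signals and the claim sizes, as well as the drifts and the claim frequency. It is approached by revealing finitely many bits at time zero. Without jumps, information that changes no drift can remove almost all of an arbitrarily large advantage. With jumps and constant coefficients, some insider is strictly worse off than the uninformed insurer if and only if the claim size is random and the hedged safety loading is nonzero. When that loading is nonnegative, at most half of the excess value can be lost, and this bound is sharp.

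## 1. Introduction

An insurer must decide how to invest her wealth and how much business to write. Zou and Cadenillas [1] treated both decisions in one control problem, in which the insurer chooses a portfolio and a number of policies.

Model uncertainty is commonly described by an adversary who changes the probability measure and pays its relative entropy [2]. In portfolio problems this acts like an increase in risk aversion [3]. Bordigoni, Matoussi and Schweizer [4] studied the penalized problem on a general filtration, where the adversary may distort every source of randomness.

Insider information is described by an enlargement of filtration. Its value to a logarithmic investor was computed in [5, 6]. Biagini and Øksendal [7] treated general information flows, and Peng and Wang [8] carried their approach over to insurers. In these works additional information is never harmful, because it can be ignored.

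Peng, Chen and Wang [9] combined the two themes for initial enlargements, and Yu, Cheng and Song [10] did so for general filtrations. In [10] the priors are stochastic exponentials driven by the martingale parts of the market noises *in the insurer's filtration*. The adversary can change drifts and jump frequencies, but has no direct control over private signals or jump sizes. Those authors compute the value when a future value of a Brownian motion is known from the outset, and find that this information is beneficial.

We ask how far additional information can *lower* the value of this game. To see why it might, suppose that a fair coin, tossed at time $s$, decides whether the insurer receives a valuable tip. The adversary cannot bias the coin. Now tell the insurer at time zero whether the coin will agree with the sign of the stock noise at time $s$. This bit is independent of the whole market path. Yet it makes the coin a function of that path, and a drift of entropy at most $\ln 2$ can then make the tip as unlikely as desired.

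That ambiguity can make information unwelcome is known in decision theory. See Li [11] on aversion to partial information, Strzalecki [12] on timing, and [13] for experiments. For a fixed preference with commitment, Blackwell's ranking survives [14]; here the set of priors moves with the filtration. We know of no earlier determination of the possible loss for the game of [10].

Our results concern logarithmic utility, the market of Section 3 and the *regular* filtrations of Definition 3.1. We also assume that an independent randomization is available. The contributions are the following.

- For every regular filtration $\mathbb G$, the infimum of the value over all regular $\mathbb H\supset\mathbb G$ is
$$\sup_u\ -\mathbb E\ln\mathbb E[1/X_T^u\mid\mathcal G_0],$$
where $X^u$ ranges over the wealth processes of $\mathbb G$-strategies. This holds for both the upper and the lower value, and finite initial enlargements suffice (Theorem 5.2).

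- Without jumps, we identify the meaning of the value formula of [10, Section 6.1] for a general regular filtration. It is the infimum of the upper value over enlargements that change no drift (Theorem 6.1). If nothing new is revealed at the terminal instant, the upper value is safe from enlargement for all bounded drift coefficients exactly when martingale representation holds (Theorem 6.2). Receiving the same tip earlier can be harmful (Corollary 6.4).

- With jumps and constant coefficients, we decide when an insider can be worse off than the uninformed insurer, and compute the supremum of her loss (Theorem 7.1).

The proof replaces the fictitious assets of [15] by information. It draws on the link between extremal martingale laws and representation [16, 17]. Related observations are that incomplete models can be approximated by complete ones [18], and that shrinking a filtration can destroy completeness [19]. We need more than completion: the new information must let the adversary imitate an arbitrary prior, while being useless to the insurer under that prior.

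Section 2 constructs the enlargements, and Section 3 formulates the problem. Sections 4 and 5 prove the lower and upper bounds. Sections 6 and 7 treat the cases without and with jumps, and Section 8 concludes. Standard facts are collected in Appendix A.

## 2. Enlargement by a key

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space. Filtrations are indexed by $[0,T]$ and satisfy the usual conditions. We write $Z\mathbb P$ for the measure with density $Z$. We fix a filtration $\mathbb G=(\mathcal G_t)$ and assume the following throughout.

**Assumption 2.1.** There is a uniform random variable independent of $\mathcal G_T$.

This can always be arranged by extending the space. It provides a sequence of independent uniform variables, which we use to sample from prescribed conditional laws.

**Definition 2.2.** A *key* is a random variable $U$ with finitely many values $y$, such that each $\mathbb P(U=y\mid\mathcal G_T)$ is bounded away from zero. We write $\mathbb G^U$ for the filtration $\mathcal G_t\vee\sigma(U)$, which again satisfies the usual conditions.

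In this section $\mathbb Q$ is a probability with a positive $\mathcal G_T$-measurable density. Conditional laws given $\mathcal G_T$ are then the same under $\mathbb P$ and $\mathbb Q$. Let $M$ be a càdlàg vector-valued $(\mathbb G,\mathbb Q)$-martingale. For a filtration $\mathbb K$, a *simple $\mathbb K$-integral* is a finite sum of terms $h^\top(M_t-M_s)$, with $s<t$ and $h$ bounded and $\mathcal K_s$-measurable. Let $\mathcal L(\mathbb K)$ be the sum of $L^\infty(\mathcal K_0)$ and the space of these integrals.

The first lemma combines the Hahn–Banach theorem with an energy increment, two devices familiar from combinatorics [20].

**Lemma 2.3.** *Let $F_1,\dots,F_m\in L^\infty(\mathcal G_T)$ and $\epsilon>0$. There are $n\ge0$ and a key $\xi$ with values in $\{-1,1\}^n$ such that, under $\mathbb Q$:*

1. *$\xi$ is uniform and independent of $\mathcal G_0$;*
2. *$M$ is a $\mathbb G^\xi$-martingale;*
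3. *each $F_j$ has $L^1$-distance less than $\epsilon$ from $\mathcal L(\mathbb G^\xi)$.*

*Proof.* Start with $n=0$. Suppose that $\xi$ satisfies 1 and 2, but 3 fails for $F_j$. Put $\mathbb K=\mathbb G^\xi$. The Hahn–Banach theorem gives a $\mathcal K_T$-measurable $D$ that annihilates $\mathcal L(\mathbb K)$, with $|D|\le\frac12$ and $\mathbb E_{\mathbb Q}[DF_j]\ge\epsilon/2$. Sample $\xi'$ with
$$\mathbb Q(\xi'=\pm1\mid\mathcal K_T)=\tfrac12(1\pm D).$$
Then $(\xi,\xi')$ is a key. It satisfies 1 because $D$ annihilates $L^\infty(\mathcal K_0)$, and 2 because $D$ annihilates the simple integrals.

The variable $\xi'$ is a unit vector of $L^2(\mathbb Q)$ orthogonal to $L^2(\mathcal K_0)$, and $\mathbb E_{\mathbb Q}[\xi'F_j]\ge\epsilon/2$. Adjoining it therefore increases $\sum_i\|\mathbb E_{\mathbb Q}[F_i\mid\mathcal K_0]\|_2^2$ by at least $\epsilon^2/4$. This sum never exceeds $\sum_i\|F_i\|_2^2$, so the procedure stops. ∎

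We now encrypt $\xi$ with a one-time pad read from the first instants of a Brownian path. Compare [21] for the use of an initial piece of a process as a source of randomness.

**Theorem 2.4.** *Suppose that the first component $M^1$ is a $(\mathbb G,\mathbb Q)$-Brownian motion. Let $F_1,\dots,F_m\in L^\infty(\mathcal G_T)$ and $\epsilon>0$. There are a key $U$ and $\mathbb G^U$-predictable processes $h_j$ such that $M$ and $\int h_j\,dM$ are $(\mathbb G^U,\mathbb Q)$-martingales and*
$$\mathbb E_{\mathbb Q}\Big|F_j-\mathbb E_{\mathbb Q}[F_j\mid\mathcal G_0]-\int_0^Th_j\,dM\Big|<2\epsilon,\qquad j=1,\dots,m.$$

*Proof.* Take $\xi$ from Lemma 2.3, and write $p_x=\mathbb Q(\xi=x\mid\mathcal G_T)\ge c>0$. There are $f_{j,x}\in L^\infty(\mathcal G_0)$ and simple $\mathbb G$-integrals $I_{j,x}$ with
$$\sum_x\mathbb E_{\mathbb Q}\big[p_x|F_j-f_{j,x}-I_{j,x}|\big]<\epsilon.\tag{1}$$
By right-continuity, $p_x(\delta):=\mathbb E_{\mathbb Q}[p_x\mid\mathcal G_\delta]\to2^{-n}$ in $L^1$ as $\delta\downarrow0$. Put
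$$A_\delta=\{\max_x|p_x(\delta)-2^{-n}|\le c/2\},\qquad p_x^\delta=2^{-n}+1_{A_\delta}\big(p_x-p_x(\delta)\big).$$
The $p^\delta_x$ sum to one, are at least $c/2$, and converge in probability to $p_x$. Moreover $\mathbb E_{\mathbb Q}[p^\delta_x\mid\mathcal G_\delta]=2^{-n}$. The part $I^\delta_{j,x}$ of $I_{j,x}$ over $(\delta,T]$ converges to $I_{j,x}$ in $L^1$. Fix $\delta$ so small that (1) holds with $p_x^\delta$ and $I^\delta_{j,x}$.

Let $\eta\in\{-1,1\}^n$ list the signs of the increments of $M^1$ over $n$ equal subintervals of $[0,\delta]$. Sample the key $U$ with
$$\mathbb Q(U=y\mid\mathcal G_T)=p^\delta_{y\eta},$$
where products are coordinatewise. Then $U\eta$ has conditional law $(p_x^\delta)$, and $U$ is independent of $\mathcal G_\delta$. Hence $M$ is a $\mathbb G^U$-martingale on $[0,\delta]$. It is one on $[\delta,T]$ too, because $\eta$, $A_\delta$ and $p_x(\delta)$ are $\mathcal G_\delta$-measurable and each $p_x$ annihilates the simple $\mathbb G$-integrals.

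By the choice of $\delta$, we have $\mathbb E_{\mathbb Q}|F_j-f_{j,U\eta}-I^\delta_{j,U\eta}|<\epsilon$. Here $I^\delta_{j,U\eta}$ is a simple $\mathbb G^U$-integral. Itô's representation theorem gives $1_{\{\eta=w\}}=2^{-n}+\int_0^\delta k_w\,dM^1$ with square-integrable $k_w$. Thus
$$f_{j,U\eta}=\bar f_j+\int_0^\delta\sum_wf_{j,Uw}\,k_w\,dM^1,\qquad \bar f_j=2^{-n}\sum_xf_{j,x}\in L^\infty(\mathcal G_0).$$
This defines $h_j$ with $\mathbb E_{\mathbb Q}|F_j-\bar f_j-\int_0^T h_j\,dM|<\epsilon$. Conditioning on $\mathcal G_0$ gives $\mathbb E_{\mathbb Q}|\mathbb E_{\mathbb Q}[F_j\mid\mathcal G_0]-\bar f_j|<\epsilon$, and the claim follows. ∎

## 3. Model formulation

Let $W=(W^1,W^2)^\top$ be a Brownian motion. Let $N(dt,dz)$ be an independent Poisson random measure of claims, with intensity $\nu(dz)dt$. The measure $\nu$ on $(0,\infty)$ is finite and has bounded support with supremum $\bar z$. We allow $\nu=0$, and then set $\bar z=0$. The public filtration $\mathbb F$ is generated by $W$ and $N$.

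**Definition 3.1.** A filtration $\mathbb H\supset\mathbb F$ is *regular* if:

- $W=W^{\mathbb H}+\int\phi^{\mathbb H}dt$, for an $\mathbb H$-Brownian motion $W^{\mathbb H}$ and a predictable $\phi^{\mathbb H}$;
- $N$ has an $\mathbb H$-compensator $\nu_t^{\mathbb H}(dz)dt$;
- writing $\Lambda_t^{\mathbb H}$ for the total mass of $\nu_t^{\mathbb H}$,
$$\mathbb E\int_0^T\big(|\phi_t^{\mathbb H}|^2+\Lambda_t^{\mathbb H}\ln^+\Lambda_t^{\mathbb H}\big)dt<\infty.$$

In [10, Section 4] such decompositions are derived from the existence of an optimum, under further assumptions, and the forward integrals then become Itô integrals. We take the decompositions as the starting point. We denote the compensated number of claims by
$$\tilde N_t^{\mathbb H}=N((0,t]\times(0,\infty))-\int_0^t\Lambda_s^{\mathbb H}ds.$$

From now on $\mathbb G$ is regular. By Lemma A.1, so is $\mathbb G^U$ for every key $U$.

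The interest rate is zero and the initial wealth is one, so all values are in excess of that of doing nothing. The stock and the risk per policy follow
$$\frac{dS_t}{S_t}=\mu_tdt+\sigma dW_t^1,$$
$$dR_t=a_tdt+b\big(\rho\,dW_t^1+\sqrt{1-\rho^2}\,dW_t^2\big)+\int z\,\big(N(dt,dz)-\nu(dz)dt\big).$$
The premium rate is $\lambda_t$. Here $\sigma,b>0$ and $|\rho|<1$ are constants, and $\mu,a,\lambda$ are bounded and $\mathbb G$-predictable, with no sign restrictions. Put
$$\alpha_t=\begin{pmatrix}\mu_t\\ \lambda_t-a_t+\int z\,\nu(dz)\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\sigma&0\\-\rho b&-\sqrt{1-\rho^2}\,b\end{pmatrix}.$$

**Definition 3.2.** For a regular $\mathbb H\supset\mathbb G$, let $\mathcal A_1(\mathbb H)$ be the set of bounded $\mathbb H$-predictable $u=(\pi,\kappa)^\top$ with $\sup_{t,\omega}\kappa\bar z<1$.

Here $\pi$ is the proportion of wealth in the stock and $\kappa$ is the liability ratio. The wealth is given by
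$$\ln X_t^u=\int_0^t\big(u^\top\alpha-\tfrac12|\Sigma^\top u|^2\big)ds+\int_0^tu^\top\Sigma\,dW+\int_0^t\!\!\int\ln(1-\kappa z)\,N(ds,dz),\tag{2}$$
and $\ln X_T^u$ is integrable. The set of wealth processes is convex, since a mixture of two of them uses the wealth-weighted average of their strategies.

**Definition 3.3.** Let $\mathcal D(\mathbb H)$ be the set of $\mathcal H_T$-measurable $Z>0$ with $\ln Z$ bounded and $\mathbb E[Z\mid\mathcal H_0]=1$. The set of *priors* $\mathcal A_2(\mathbb H)$ consists of those $Z\in\mathcal D(\mathbb H)$ of the form
$$Z=1+\int_0^Th\,dW^{\mathbb H}+\int_0^Tk\,d\tilde N^{\mathbb H},$$
where $h,k$ are $\mathbb H$-predictable and $\mathbb E\int_0^T(|h|^2+k^2\Lambda^{\mathbb H})dt<\infty$.

Let $Z_t$ be the density process of a prior, and put $\theta=h/Z_-$ and $y=1+k/Z_-$. Under $\mathbb Q=Z\mathbb P$, the drift of $W$ increases by $\theta$ and the claim compensator is multiplied by $y$. Itô's formula gives
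$$\mathbb E[Z\ln Z]=\mathbb E_{\mathbb Q}\int_0^T\Big(\tfrac12|\theta|^2+\Lambda^{\mathbb H}(y\ln y-y+1)\Big)dt.\tag{3}$$
These are the priors and the penalty of [10], where $y=1+\theta_4$. That paper uses càglàd controls and leaves the admissible classes partly unspecified. All our statements refer to Definitions 3.2 and 3.3.

The performance functional and the lower and upper values are
$$J(u,Z)=\mathbb E[Z\ln X_T^u+Z\ln Z],$$
$$V^-(\mathbb H)=\sup_{u\in\mathcal A_1(\mathbb H)}\inf_{Z\in\mathcal A_2(\mathbb H)}J(u,Z)\ \le\ V^+(\mathbb H)=\inf_{Z\in\mathcal A_2(\mathbb H)}\sup_{u\in\mathcal A_1(\mathbb H)}J(u,Z).$$
We do not assume that a saddle point exists.

**Problem 3.4.** Find the infimum of $V^\pm(\mathbb H)$ over all regular $\mathbb H\supset\mathbb G$.

## 4. A half characterization of the least robust value

For $f\in L^1(\mathcal G_T)$ put $\Psi(f)=-\mathbb E\ln\mathbb E[e^{-f}\mid\mathcal G_0]\in[-\infty,\mathbb Ef]$. Our candidate answer is
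$$V_*(\mathbb G)=\sup_{u\in\mathcal A_1(\mathbb G)}\Psi(\ln X_T^u).$$
We use the Gibbs variational formula in the following form.

**Lemma 4.1.** *If $Z>0$ is any random variable with bounded logarithm and $\mathbb E[Z\mid\mathcal G_0]=1$, then $\mathbb E[Zf+Z\ln Z]\ge\Psi(f)$. The infimum of the left side over $\mathcal D(\mathbb G)$ equals $\Psi(f)$.*

*Proof.* The inequality is the conditional Jensen inequality under $Z\mathbb P$, applied to $e^{-f}/Z$. Next, let $f_n=(f\wedge n)\vee(-n)$ and $Z_n=e^{-f_n}/\mathbb E[e^{-f_n}\mid\mathcal G_0]$. Since $Z_n\le1$ on $\{f>n\}$,
$$\mathbb E[Z_nf+Z_n\ln Z_n]=\mathbb E[Z_n(f-f_n)]+\Psi(f_n)\le\mathbb E(f-n)^++\Psi(f\vee(-n)).$$
The right side tends to $\Psi(f)$ by monotone convergence. ∎

**Theorem 4.2.** *Every regular $\mathbb H\supset\mathbb G$ satisfies $V^-(\mathbb H)\ge V_*(\mathbb G)$.*

*Proof.* We have $\mathcal A_1(\mathbb G)\subset\mathcal A_1(\mathbb H)$, and every $Z\in\mathcal A_2(\mathbb H)$ satisfies $\mathbb E[Z\mid\mathcal G_0]=1$. Apply Lemma 4.1. ∎

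The next lemma is the numéraire property of the log-optimal portfolio (see [22]). We prove it because we need to know which enlargements preserve it.

Fix $Z\in\mathcal D(\mathbb G)$ and $\mathbb Q=Z\mathbb P$. By Lemma A.1, $\mathbb G$ is regular under $\mathbb Q$. Write $W=B+\int\phi^{\mathbb Q}dt$, $\nu_t^{\mathbb Q}$ and $\Lambda_t^{\mathbb Q}$ for the corresponding objects.

**Lemma 4.3.** *There are a $\mathcal G_T$-measurable $X^*>0$ with $\ln X^*\in L^1$, and a $\mathbb G$-predictable function $\zeta_t(z)\in(0,\infty)$, with the following properties.*

1. *$\Gamma_t=\int_0^t\int\zeta_s(z)\big(N(ds,dz)-\nu_s^{\mathbb Q}(dz)ds\big)$ is a $(\mathbb G,\mathbb Q)$-martingale of integrable variation.*
2. *$\mathbb E_{\mathbb Q}\ln X^*=\sup_{u\in\mathcal A_1(\mathbb G)}\mathbb E_{\mathbb Q}\ln X_T^u$.*
3. *If $\mathbb H\supset\mathbb G$ is regular and $(B,\Gamma)$ is an $(\mathbb H,\mathbb Q)$-martingale, then $\mathbb E_{\mathbb Q}[X_T^u/X^*]\le1$ for all $u\in\mathcal A_1(\mathbb H)$.*

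*Proof.* Put $\beta=\alpha+\Sigma\phi^{\mathbb Q}$. On $\{\kappa\bar z\le1\}$ consider
$$g_t(u)=u^\top\beta_t-\tfrac12|\Sigma^\top u|^2+\int\ln(1-\kappa z)\,\nu_t^{\mathbb Q}(dz).$$
This function is upper semicontinuous, is strictly concave where finite, and tends to $-\infty$ as $|u|\to\infty$. It has a unique maximizer $u_t^*$, which is predictable by measurable selection. Since $g_t(u_t^*)\ge g_t(0)=0$, we have $\kappa_t^*z<1$ for $\nu_t^{\mathbb Q}$-almost all $z$. Put $\zeta_t(z)=z/(1-\kappa_t^*z)$ for such $z$, and $\zeta_t(z)=1$ otherwise.

Differentiate along the segment from $u^*$ to a point $u$ with $\kappa\bar z<1$. Monotone convergence of the difference quotients gives
$$A(u):=(u-u^*)^\top(\beta-\Sigma\Sigma^\top u^*)-(\kappa-\kappa^*)\int\zeta\,d\nu^{\mathbb Q}\le0.\tag{4}$$
The integral is finite. This is clear if $\kappa^*\bar z<1$, and otherwise follows from (4) because $\kappa<\kappa^*$. Taking $u=0$ and using $1+\kappa^*\zeta=(1-\kappa^*z)^{-1}$, we get
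$$|\Sigma^\top u^*|^2+\int\frac{\nu^{\mathbb Q}(dz)}{1-\kappa^*z}\le u^{*\top}\beta+\Lambda^{\mathbb Q}.$$
As $\Sigma$ is invertible, it follows that
$$\mathbb E_{\mathbb Q}\int_0^T\Big(|u^*|^2+\int\frac{\nu^{\mathbb Q}(dz)}{1-\kappa^*z}\Big)dt<\infty.\tag{5}$$
This proves 1.

We have $\ln^-(1-\kappa^*z)\le(1-\kappa^*z)^{-1}$ and
$$\int\ln^+(1-\kappa^*z)\,\nu^{\mathbb Q}(dz)\le\Lambda^{\mathbb Q}\ln(1+|\kappa^*|\bar z)\le\Lambda^{\mathbb Q}\ln^+\Lambda^{\mathbb Q}+1+|\kappa^*|\bar z.$$
So (2) defines $X^*=X_T^{u^*}$ with integrable logarithm. For $u=u^*$ and for $u\in\mathcal A_1(\mathbb G)$, we have $\mathbb E_{\mathbb Q}\ln X_T^u=\mathbb E_{\mathbb Q}\int_0^Tg_t(u_t)dt$. The admissible strategies $u^n=(1-\frac1n)1_{\{|u^*|\le n\}}u^*$ satisfy $g(u^n)\ge(1-\frac1n)1_{\{|u^*|\le n\}}g(u^*)$ by concavity. This proves 2.

In the situation of 3, $B$ is an $(\mathbb H,\mathbb Q)$-Brownian motion. By Itô's formula, $X^u/X^{u^*}$ is the stochastic exponential of
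$$\int A(u)\,dt+\int(u-u^*)^\top\Sigma\,dB-\int(\kappa-\kappa^*)\,d\Gamma.$$
The first term is nonincreasing by (4), and the other two are martingales by (5). The ratio is therefore a positive supermartingale. ∎

**Theorem 4.4.** *We have $V_*(\mathbb G)=\inf_{Z\in\mathcal D(\mathbb G)}\sup_{u\in\mathcal A_1(\mathbb G)}J(u,Z)<\infty$.*

*Proof.* Lemma 4.1 gives "$\le$", and Lemma 4.3 with $Z=1$ gives finiteness.

Fix $\delta\in(0,1)$. Let $\mathcal C_0$ be the set of $\mathcal G_T$-measurable $f$ with $\ln\delta\le f\le\ln X_T^u$ for some $u\in\mathcal A_1(\mathbb G)$. This set is convex. It is uniformly integrable, because $f^+\le\ln^+X^*+\ln^+(X_T^u/X^*)$ and $\mathbb E[X_T^u/X^*]\le1$, where $X^*$ corresponds to $Z=1$. Its closure $\mathcal C$ in $L^1$ is thus weakly compact. Theorem A.3 and Lemma 4.1 give
$$\inf_{Z\in\mathcal D(\mathbb G)}\max_{f\in\mathcal C}\mathbb E[Zf+Z\ln Z]=\max_{f\in\mathcal C}\Psi(f).$$
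Each $f\in\mathcal C$ is an almost sure limit of some $f_n\in\mathcal C_0$. Since $e^{-f_n}\le1/\delta$, bounded convergence and Fatou's lemma yield $\Psi(f)\le\liminf\Psi(f_n)\le V_*(\mathbb G)$.

Finally, $\ln(\delta+(1-\delta)X_T^u)$ belongs to $\mathcal C_0$ and dominates $\ln X_T^u+\ln(1-\delta)$. Hence $\inf_Z\sup_uJ\le V_*(\mathbb G)-\ln(1-\delta)$. Let $\delta\downarrow0$. ∎

**Remark 4.5.** Thus $V_*(\mathbb G)$ is the value of an insurer who doubts everything that happens after time zero, including her future signals and the claim sizes.

## 5. A total characterization of the least robust value

We now show that a suitable key lets the adversary imitate any density in $\mathcal D(\mathbb G)$, using only drifts and the claim frequency.

**Proposition 5.1.** *Let $Z\in\mathcal D(\mathbb G)$, and let $\mathbb Q,B,\Gamma$ be as in Lemma 4.3. There are keys $U_n$ and priors $Z^{(n)}\in\mathcal A_2(\mathbb G^{U_n})$ such that:*

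- *$(B,\Gamma)$ is a $(\mathbb G^{U_n},\mathbb Q)$-martingale;*
- *the variables $\ln Z^{(n)}$ are uniformly bounded;*
- *$Z^{(n)}\to Z$ in probability.*

*Proof.* Let $0<c\le Z\le C$. Let $\tau_1<\tau_2<\cdots$ be the claim times, and put $\tau_0=0$ and $\Omega_i=\{\tau_i\le T\}$. On $\Omega_i$ put $\zeta_i=\Delta\Gamma_{\tau_i}\in(0,\infty)$.

List in one sequence the variable $1/Z$ and the indicators of the events $\Omega_i\cap\{\zeta_i>q\}$, for $i\ge1$ and rational $q$. Apply Theorem 2.4 with $M=(B,\Gamma)$ to the first $n$ terms, with error $1/n$. This gives $U_n$, and we put $\mathbb H^n=\mathbb G^{U_n}$. For each $F$ in the list and all large $n$,
$$\mathbb E_{\mathbb Q}[F\mid\mathcal H_t^n]=\mathbb E_{\mathbb Q}[F\mid\mathcal G_0]+\int_0^th^n\,dB+\int_0^tl^n\,d\Gamma+e_t^n,\tag{6}$$
where $e^n$ is a $\mathbb Q$-martingale with $\mathbb E_{\mathbb Q}|e_T^n|\le1/n$. The processes $h^n,l^n,e^n$ depend on $F$. By Lemma A.2(a),
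$$\sqrt n\,\sup_t|e_t^n|\to0,\qquad[e^n]_T\to0.\tag{7}$$
All limits in this proof are in probability, which means the same under $\mathbb P$ and $\mathbb Q$.

*Step 1: the jumps at claim times become almost predictable.* If $\nu=0$, put $k^n=0$ and go to Step 2. Otherwise fix $i$. Call a sequence of random variables $\chi_n$ *foreseeable* if there are $\mathbb H^n$-predictable $H^n$ with $\chi_n-H^n_{\tau_i}\to0$ on $\Omega_i$.

Take $F=1_A$ with $A=\Omega_i\cap\{\zeta_i>q\}$, and write $p^n$ for the left side of (6). On $\Omega_i$ we have $p^n_{\tau_i}=1_A$, so
$$1_A-p^n_{\tau_i-}=l^n_{\tau_i}\zeta_i+\Delta e^n_{\tau_i}.$$
By (7), $|\Delta e^n_{\tau_i}|<\zeta_i/\sqrt n<\frac14$ on $\Omega_i$, outside an event of probability tending to zero. When these inequalities hold there are three cases:

- if $l^n_{\tau_i}>n^{-1/2}$, then $1_A>p^n_{\tau_i-}\ge0$, so $A$ occurs;
- if $l^n_{\tau_i}<-n^{-1/2}$, then $1_A<p^n_{\tau_i-}\le1$, so $A$ does not occur;
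- otherwise $|1_A-p^n_{\tau_i-}|<\frac12$.

Hence $1_A$ is foreseeable, with
$$H^n=1_{\{l^n>n^{-1/2}\}}+1_{\{|l^n|\le n^{-1/2},\ p^n_->1/2\}}.$$
The random variables that are foreseeable as constant sequences form a vector space closed under convergence in probability. Therefore $\zeta_i$ is foreseeable.

For the rest of the proof take $F=1/Z$. The left side of (6) is then $1/Z_t^n$, where $Z_t^n=\mathbb E[Z\mid\mathcal H_t^n]\in[c,C]$, and $\mathbb E_{\mathbb Q}[F\mid\mathcal G_0]=1$. On $\Omega_i$,
$$1/Z^n_{\tau_i}=1/Z^n_{\tau_i-}+l^n_{\tau_i}\zeta_i+\Delta e^n_{\tau_i}.$$
In particular $l^n_{\tau_i}$ is bounded in probability, so $1/Z^n_{\tau_i}$ is foreseeable. Truncating and inverting its predictors shows that $Z^n_{\tau_i}$ is foreseeable, with predictors $H^{n,i}\in[c,C]$. Put
$$k^n=\sum_i1_{(\tau_{i-1},\tau_i]}\,(H^{n,i}-Z^n_-).$$
The number of claims is finite and does not depend on $n$. Thus
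$$Z^n_-+k^n\in[c,C],\qquad\sum_{\tau_i\le T}(\Delta Z^n_{\tau_i}-k^n_{\tau_i})^2\to0.\tag{8}$$

*Step 2: representation under $\mathbb P$.* With $F=1/Z$ and $Z^n$ as above, take the Kunita–Watanabe decomposition
$$Z^n=Z_0^n+\int\psi^n\,dW^{\mathbb H^n}+L^n,$$
where $L^n$ is orthogonal to $W^{\mathbb H^n}$. Define the square-integrable $\mathbb P$-martingales
$$\hat Z^n=1+\int\psi^n\,dW^{\mathbb H^n}+\int k^n\,d\tilde N^{\mathbb H^n},\qquad r^n=Z^n-\hat Z^n.$$
Then $r_0^n=(1+e_0^n)^{-1}-1\to0$.

By Itô's formula, $dZ^n+(Z^n_-)^2\,d(1/Z^n)$ has finite variation. So do $\Gamma$ and $B-W^{\mathbb H^n}$. Orthogonality and (6) therefore give
$$[r^n]^c=[L^n]^c\le\Big[Z^n+\int(Z^n_-)^2h^n\,dW^{\mathbb H^n}\Big]^c=\int(Z^n_-)^4\,d[e^n]^c.$$
Away from claim times, $\Delta r^n=\Delta Z^n=-Z^n_-Z^n\Delta e^n$. Hence, by (7) and (8),
$$[r^n]_T\le C^4[e^n]_T+\sum_{\tau_i\le T}(\Delta Z^n_{\tau_i}-k^n_{\tau_i})^2\to0.$$
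The jumps of $r^n$ are bounded by $C$, so Lemma A.2(b) gives $\sup_t|r_t^n|\to0$.

*Step 3: stopping.* Let $\varsigma_n=\inf\{t:|r_t^n|>c/2\}\wedge T$ and $Z^{(n)}=\hat Z^n_{\varsigma_n}$. If $\varsigma_n=0$, then $Z^{(n)}=1$. Otherwise $Z^{(n)}+r^n_{\varsigma_n-}$ equals either $Z^n_{\varsigma_n-}$ or $Z^n_{\varsigma_n-}+k^n_{\varsigma_n}$. By (8), $c/2\le Z^{(n)}\le C+c/2$ in all cases, so $Z^{(n)}\in\mathcal A_2(\mathbb H^n)$. Since $Z_T^n=Z$, Step 2 gives $Z^{(n)}\to Z$. ∎

We can now solve Problem 3.4.

**Theorem 5.2.** *In the model of Section 3, let $\mathbb G$ be regular and satisfy Assumption 2.1. Then*
$$\inf_{\mathbb H}V^-(\mathbb H)=\inf_{\mathbb H}V^+(\mathbb H)=\inf_UV^+(\mathbb G^U)=\sup_{u\in\mathcal A_1(\mathbb G)}-\mathbb E\ln\mathbb E[1/X_T^u\mid\mathcal G_0],$$
*where $\mathbb H$ ranges over the regular filtrations containing $\mathbb G$, and $U$ over the keys.*

*Proof.* By Theorem 4.2 it suffices to show that $\inf_UV^+(\mathbb G^U)\le V_*(\mathbb G)$. Fix $Z\in\mathcal D(\mathbb G)$. Take $X^*$ from Lemma 4.3, and $U_n,Z^{(n)}$ from Proposition 5.1. For every $u\in\mathcal A_1(\mathbb G^{U_n})$, Jensen's inequality and Lemma 4.3(3) give
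$$\mathbb E\Big[Z^{(n)}\ln\frac{Z\,X_T^u}{Z^{(n)}X^*}\Big]\le\ln\mathbb E_{\mathbb Q}\Big[\frac{X_T^u}{X^*}\Big]\le0.$$
Consequently
$$V^+(\mathbb G^{U_n})\le\mathbb E\Big[Z^{(n)}\Big(\ln X^*+\ln\frac{Z^{(n)}}{Z}+\ln Z^{(n)}\Big)\Big].$$
By dominated convergence, the right side tends to $\mathbb E[Z\ln X^*+Z\ln Z]$. By Lemma 4.3(2), this equals $\sup_{u\in\mathcal A_1(\mathbb G)}J(u,Z)$. Take the infimum over $Z$ and apply Theorem 4.4. ∎

Theorems 4.2 and 4.4 also give a condition under which information is harmless.

**Corollary 5.3.** *If $\mathcal A_2(\mathbb G)=\mathcal D(\mathbb G)$, then $V^-(\mathbb G)=V^+(\mathbb G)=V_*(\mathbb G)\le V^-(\mathbb H)$ for every regular $\mathbb H\supset\mathbb G$.*

## 6. The case without jumps: idle information

In this section $\nu=0$. Call an enlargement $\mathbb H\supset\mathbb G$ *idle* if $W^{\mathbb G}$ is still an $\mathbb H$-Brownian motion. An idle enlargement changes no drift, so it is worth nothing to an ambiguity-neutral insurer with logarithmic utility.

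Put $\tilde\phi=\Sigma^{-1}\alpha+\phi^{\mathbb G}$ and
$$\Pi=\exp\Big(-\int_0^T\tilde\phi\,dW^{\mathbb G}-\frac12\int_0^T|\tilde\phi|^2dt\Big),\qquad V_\circ(\mathbb G)=-2\,\mathbb E\ln\mathbb E[\sqrt\Pi\mid\mathcal G_0].$$
This is the expression for the value obtained in [10, Section 6.1]. The hypotheses there include the solvability of adjoint equations driven by $W^{\mathbb G}$ alone. Without those hypotheses, the expression has a different meaning.

**Theorem 6.1.** *If $\nu=0$, then $V_\circ(\mathbb G)$ is the infimum of $V^+(\mathbb H)$ over all idle $\mathbb H\supset\mathbb G$. Idle enlargements by keys give the same infimum.*

*Proof.* Let $\mathbb H$ be idle, and let $Z\in\mathcal A_2(\mathbb H)$ have drift $\theta$. The proof of Lemma 4.3, applied to $\mathbb H$, gives $\Sigma^\top u^*=\tilde\phi+\theta$ and $X^*=Z/\Pi$. With $Z_\circ=\sqrt\Pi/\mathbb E[\sqrt\Pi\mid\mathcal G_0]$, we obtain
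$$\sup_{u\in\mathcal A_1(\mathbb H)}J(u,Z)=\mathbb E\Big[Z\ln\frac{Z^2}\Pi\Big]=V_\circ(\mathbb G)+2\,\mathbb E\Big[Z\ln\frac Z{Z_\circ}\Big]\ge V_\circ(\mathbb G).\tag{9}$$

Conversely, by Lemma 4.1 with $f=-\frac12\ln\Pi$, the infimum of $\mathbb E[Z\ln(Z^2/\Pi)]$ over $Z\in\mathcal D(\mathbb G)$ is $V_\circ(\mathbb G)$. Fix such a $Z$, and apply Theorem 2.4 to it with $\mathbb Q=\mathbb P$ and $M=W^{\mathbb G}$. This gives idle enlargements $\mathbb G^{U_n}$ and continuous martingales $1+\int h^n\,dW^{\mathbb G}$ whose terminal values tend to $Z$ in $L^1$.

Stopping as in Lemma A.2(c) yields priors $Z^{(n)}\in\mathcal A_2(\mathbb G^{U_n})$ that have uniformly bounded logarithms and converge to $Z$ in probability. By (9) and dominated convergence, $\limsup_nV^+(\mathbb G^{U_n})\le\mathbb E[Z\ln(Z^2/\Pi)]$. ∎

In particular, $V_*(\mathbb G)\le V_\circ(\mathbb G)\le V^+(\mathbb G)$. We also obtain a converse to Corollary 5.3.

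**Theorem 6.2.** *Suppose that $\nu=0$ and $\mathcal G_T=\sigma(\bigcup_{t<T}\mathcal G_t)$. The following are equivalent.*

1. *Every $F\in L^\infty(\mathcal G_T)$ equals $\mathbb E[F\mid\mathcal G_0]+\int_0^Th\,dW^{\mathbb G}$ for some square-integrable predictable $h$.*
2. *For every bounded $\mathbb G$-predictable $\alpha$ and every regular $\mathbb H\supset\mathbb G$, we have $V^+(\mathbb H)\ge V^+(\mathbb G)$.*
3. *For every bounded $\mathbb G$-predictable $\alpha$, we have $V^+(\mathbb G)=V_\circ(\mathbb G)$.*

*Proof.* Corollary 5.3 gives 1 ⇒ 2, and Theorem 6.1 gives 2 ⇒ 3.

Assume 3. Let $\mathcal S$ be the space of square-integrable integrals against $W^{\mathbb G}$, and let $\bar{\mathcal L}$ be the $L^1$-closure of $L^\infty(\mathcal G_0)+\mathcal S$. By (9) and Pinsker's inequality, $Z_\circ$ lies in the $L^1$-closure of $\mathcal A_2(\mathbb G)$. Since $\mathbb E[\sqrt\Pi\mid\mathcal G_0]\le1$, it follows that $\sqrt\Pi\in\bar{\mathcal L}$ for every $\alpha$.

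Fix $t<T$ and $A\in\mathcal G_t$, and choose
$$\Sigma^{-1}\alpha=1_A1_{(t,T]}(2,0)^\top-\phi^{\mathbb G}1_{\{|\phi^{\mathbb G}|\le n\}}.$$
The corresponding variables $\sqrt\Pi$ are bounded in $L^2$. As $n\to\infty$ they converge in probability, and hence in $L^1$, to
$$1_{A^c}+1_A\exp\big(-(W_T^{\mathbb G,1}-W_t^{\mathbb G,1})-(T-t)\big).$$
This variable differs from $1-(1-e^{-(T-t)/2})1_A$ by an element of $\mathcal S$. Thus $1_A\in\bar{\mathcal L}$, and so $\bar{\mathcal L}=L^1(\mathcal G_T)$.

For bounded $F$, it follows that $F-\mathbb E[F\mid\mathcal G_0]$ is an $L^1$-limit of elements of $\mathcal S$. By Lemma A.2(c) these may be taken uniformly bounded, so that they converge in $L^2$. As $\mathcal S$ is closed in $L^2$, statement 1 holds. ∎

### 6.1. A particular case

Let $\alpha$ be deterministic, and put $V_0=\frac14\int_0^T|\Sigma^{-1}\alpha|^2dt$. Fix $0\le s<T<T_0$. Let $\chi$ be a Bernoulli variable with mean $p$, independent of $W$. Let $\mathbb G(s,p)$ be obtained from $\mathbb F$ by revealing $\chi$ and $\chi W^1_{T_0}$ at time $s$. Thus the insurer receives a tip at time $s$ with probability $p$.

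This filtration is regular, because the only additional drift is $\chi1_{\{t>s\}}(W^1_{T_0}-W_t^1)/(T_0-t)$, in the first component. With $d=T_0-T$, put
$$\Delta(s)=\frac12\ln\frac{(T-s+2d)^2}{4d(T-s+d)}+\frac{2(T-s)+\big(\int_s^T\mu_t\sigma^{-1}dt\big)^2}{4(T-s+2d)}.$$

**Proposition 6.3.** *We have $V^\pm(\mathbb G(0,p))=V_0+p\Delta(0)$, and in particular $V^\pm(\mathbb F)=V_0$. For $s>0$,*
$$V^-(\mathbb G(s,p))\ge V_0+p\Delta(s),\qquad V_\circ(\mathbb G(s,p))\le V_0-2\ln(1-p).$$

*Proof.* For $s=0$, solving the linear equation for $W$ shows that the filtration is generated by $\mathcal G_0$ and $W^{\mathbb G}$. Martingale representation holds, so $V^\pm=V_*=V_\circ$ by Corollary 5.3.

On $\{\chi=0\}$ we have $\mathbb E[\sqrt\Pi\mid\mathcal G_0]=e^{-V_0/2}$. Given $\chi=1$ and $W^1_{T_0}=x$, it equals
$$e^{-V_0/2}\int\sqrt{\frac{\varphi_d(x-w)}{\varphi_{T_0}(x)}}\ \varphi_T\Big(w+\frac12\int_0^T\frac{\mu_t}\sigma dt\Big)dw,$$
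where $\varphi_v$ is the centred normal density with variance $v$. Gaussian integration gives $V_\circ=V_0+p\Delta(0)$. For $p=1$ this is the computation of [10, Section 6.1.1].

Now let $s>0$. The shifted model, generated by $\chi$, $\chi(W^1_{T_0}-W_s^1)$ and $W_{s+\cdot}-W_s$, is independent of $\mathcal F_s$. Use $\Sigma^\top u=\frac12\Sigma^{-1}\alpha$ on $[0,s]$, followed by a strategy of the shifted model. Then $\Theta=-\ln\mathbb E[X_s^u/X_T^u\mid\mathcal G_s]$ is independent of $\mathcal F_s$. By the case $s=0$, $\mathbb E\Theta$ can be made arbitrarily close to $\frac14\int_s^T|\Sigma^{-1}\alpha|^2dt+p\Delta(s)$.

The density process of any prior is continuous, so $Z_s$ is $\mathcal F_s$-measurable. Jensen's inequality on each of the two intervals gives
$$J(u,Z)\ge-\ln\mathbb E[1/X_s^u]+\mathbb E[Z_s\Theta]=\frac14\int_0^s|\Sigma^{-1}\alpha|^2dt+\mathbb E\Theta.$$
This proves the first bound. The second holds because $\mathcal G_0$ is trivial and $\mathbb E\sqrt\Pi\ge(1-p)e^{-V_0/2}$. ∎

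**Corollary 6.4.** *Let $\nu=0$.*

1. *For every bounded deterministic $\alpha$ and all $K,\epsilon>0$, there are a regular $\mathbb G$ and an idle enlargement $\mathbb G^U$ with $V^-(\mathbb G)>K$ and $V^+(\mathbb G^U)<V_0+\epsilon$.*
2. *If $T=2$, $T_0=3$, $\alpha$ is deterministic and $\mu_t/\sigma=3\cdot1_{(1,2]}(t)$, then learning $W^1_{T_0}$ at time $0$ is strictly worse than learning it at time $1$.*

*Proof.* For 1, fix $s>0$ and choose $p>0$ with $-2\ln(1-p)<\epsilon$. Then choose $d$ so small that $p\Delta(s)>K$, and apply Theorem 6.1. For 2, we have $\Delta(1)-\Delta(0)=\frac5{48}-\frac12\ln\frac{32}{27}>0$. ∎

## 7. The case with Poisson jumps: the uninformed insurer

Without jumps, Corollary 5.3 shows that no insider is worse off than the uninformed insurer. Random claim sizes change this.

Let $\mathbb G=\mathbb F$, let the coefficients be constant, and let $\nu$ have total mass $\Lambda>0$. The *hedged safety loading* is $\ell=\lambda-a+\rho b\mu/\sigma$. For $\kappa\bar z<1$ define
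$$j(u)=u^\top\alpha-|\Sigma^\top u|^2+\Lambda-\Lambda\exp\Big(-\frac1\Lambda\int\ln(1-\kappa z)\,\nu(dz)\Big),$$
$$j_*(u)=u^\top\alpha-|\Sigma^\top u|^2+\Lambda-\int\frac{\nu(dz)}{1-\kappa z}.$$
The first function contains the geometric mean of $(1-\kappa z)^{-1}$, and the second its arithmetic mean.

**Theorem 7.1.** *Under these assumptions,*
$$V^-(\mathbb F)=T\sup j,\qquad\inf_{\mathbb H\ \mathrm{regular}}V^\pm(\mathbb H)=T\sup j_*.$$

1. *There is a regular $\mathbb H$ with $V^+(\mathbb H)<V^-(\mathbb F)$ if and only if $\ell\ne0$ and $\nu$ is not concentrated at one point. One can then take $\mathbb H=\mathbb F^U$ for a key $U$.*
2. *If $\ell\ge0$, then $V^-(\mathbb H)\ge\frac12V^-(\mathbb F)$ for every regular $\mathbb H$. No larger constant is valid for all such markets.*

*Proof.* By (2), (3) and Girsanov's theorem, $J(u,Z)=\mathbb E_{\mathbb Q}\int_0^T\Phi(u_t,\theta_t,y_t)dt$, where
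$$\Phi(u,\theta,y)=u^\top(\alpha+\Sigma\theta)-\tfrac12|\Sigma^\top u|^2+\tfrac12|\theta|^2+y\int\ln(1-\kappa z)\,\nu(dz)+\Lambda(y\ln y-y+1).$$
Its minimum over $\theta$ and $y>0$ is $j(u)$. Constant strategies therefore give $V^-(\mathbb F)\ge T\sup j$.

Given $u\in\mathcal A_1(\mathbb F)$, the minimizing $\theta$ and $\ln y$ are bounded, so they define a positive martingale $Z_t$. Stop it at its first exit time $\varsigma_n$ from $(1/n,n)$. The result is a prior with
$$J\le T\sup j+K\,\mathbb E[Z_T1_{\{\varsigma_n<T\}}],$$
where $K$ does not depend on $n$. Letting $n\to\infty$ proves the first formula.

By Itô's formula, $(X_t^u)^{-1}\exp\int_0^tj_*(u_s)ds$ is a stochastic exponential with bounded coefficients and no drift, and hence a martingale. Thus $-\ln\mathbb E[1/X_T^u]\le T\sup j_*$, and the left side equals $Tj_*(u)$ for constant $u$. Theorem 5.2 gives the second formula.

*Proof of 1.* Both functions are concave, $j$ being an infimum of concave functions. Jensen's inequality gives $j\ge j_*$, with equality exactly when $\kappa=0$ or $\nu$ is concentrated at one point. At $u_0=(\mu/(2\sigma^2),0)^\top$ both have gradient $(0,\ell)^\top$. So their suprema agree if $\ell=0$ or $\nu$ is concentrated at one point.

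In the remaining case, $\sup j_*>j_*(u_0)=\max_{\kappa=0}j_*$. A maximizing sequence for $j_*$ is bounded, so a subsequence converges to some $\hat u$ with $\hat\kappa\neq0$ and $\hat\kappa\bar z\le1$. Both defining formulas pass to finite limits at $\hat u$, by monotone convergence if $\hat\kappa\bar z=1$. The strict Jensen inequality then gives $\sup j\ge j(\hat u)>j_*(\hat u)=\sup j_*$. Theorem 5.2 supplies the key.

*Proof of 2.* Since $j(u)\le j(u_0)+\ell\kappa$, the supremum of $j$ may be taken over $\kappa\ge0$. For such $u$, the inequality $\ln(1-x)\le-2x/(2-x)$ on $[0,1)$ gives
$$j(u)\le\Phi(u,0,1)\le2j_*(u/2).$$
This proves the bound.

For sharpness, take $\mu=\rho=0$ and write $m_i=\int z^i\nu(dz)$. Concavity and second-order expansion at $\kappa=0$ give, as $\ell\downarrow0$,
$$\sup j\sim\frac{\ell^2}{4b^2+2m_2+2m_1^2/\Lambda},\qquad\sup j_*\sim\frac{\ell^2}{4b^2+4m_2}.$$
Take $\nu=\delta_1+n\delta_{1/n}$ and $b=1/n$. Then $m_1=2$, $m_2=1+1/n$ and $\Lambda=n+1$. The limiting ratio of $\sup j_*$ to $\sup j$ tends to $\frac12$ as $n\to\infty$. ∎

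**Remark 7.2.** The jump examples of [10, Section 6.2] have a single possible claim size at each time. The geometric and arithmetic means then coincide, so this effect does not arise there.

## 8. Conclusion

In the logarithmic game of Section 3, additional information can turn doubt about drifts and claim frequency into doubt about the entire future, and it can do no more harm than that. The exact floor is $V_*(\mathbb G)$. With random claim sizes, the floor can lie below the value of the uninformed insurer.

We have not shown that the infimum is attained, and we have no bound on the number of bits needed to approach it. General utilities, price impact and jumps of the stock are not covered. Jumps of both signs would need a new argument, since Step 1 of Proposition 5.1 uses the positivity of the claims.

## Appendix A. Basic facts used in the proofs

**Lemma A.1.** *Let $\mathbb G$ be regular.*

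(a) *If $Z$ is a $\mathcal G_T$-measurable probability density with bounded logarithm, then $\mathbb G$ is regular under $Z\mathbb P$.*

(b) *For every key $U$, the filtration $\mathbb G^U$ is regular under $\mathbb P$.*

*Proof.* (a) The density process takes values in some $[c,C]\subset(0,\infty)$. The Kunita–Watanabe decomposition gives $d\langle Z,W^{\mathbb G}\rangle=h\,dt$ with $\mathbb E\int_0^T|h|^2dt<\infty$. By Girsanov's theorem [23, III.3.11 and III.3.17], the drift increases by $h/Z_-$ and the compensator is multiplied by a predictable function with values in $[c/C,C/c]$. The integrability condition is therefore preserved.

(b) On $\mathcal G_T$, the density of $\mathbb P(\cdot\mid U=y)$ has bounded logarithm. Let $\phi^y,\nu^y$ be the characteristics given by (a). Then $\phi^U,\nu^U$ are the characteristics in $\mathbb G^U$ under $\mathbb P$. Summing over the finitely many $y$ gives the required integrability. ∎

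**Lemma A.2.** *Let $e^n$ be càdlàg martingales, each in its own filtration.*

(a) *For $x>0$, we have $x\,\mathbb P(\sup_t|e^n_t|>x)\le\mathbb E|e^n_T|$ and $x\,\mathbb P([e^n]_T^{1/2}>x)\le3\,\mathbb E|e^n_T|$.*

(b) *If the jumps are uniformly bounded and $|e_0^n|+[e^n]_T\to0$ in probability, then $\sup_t|e_t^n|\to0$ in probability.*

(c) *Let $F\in[c,C]$ be measurable at time $T$ in each filtration. Suppose that the $e^n$ are continuous, $e_0^n\in[c,C]$, and $e_T^n\to F$ in $L^1$. For $\delta>0$, stop $e^n$ when it leaves $(c-\delta,C+\delta)$. The terminal values then lie in $[c-\delta,C+\delta]$ and tend to $F$ in probability.*

*Proof.* Part (a) consists of Doob's inequality and Burkholder's weak-type inequality [24]. The latter passes to continuous time along refining partitions.

For (b), stop when $[e^n]$ reaches $1$. The stopped brackets are uniformly bounded and tend to zero in $L^1$, so Doob's $L^2$ inequality applies to $e^n-e^n_0$. The probability of stopping tends to zero.

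For (c), apply Doob's inequality to the difference between $e^n$ and the martingale closed by $F$. It shows that the probability of stopping tends to zero. ∎

**Theorem A.3 (Fan [25]).** *Let $\mathcal C$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal D$ be a convex set. Let $H:\mathcal C\times\mathcal D\to\mathbb R$ be concave and upper semicontinuous in its first variable, and convex in its second. Then $\max_{\mathcal C}\inf_{\mathcal D}H=\inf_{\mathcal D}\max_{\mathcal C}H$.*
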